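# Exact Densest k-Subgraphs Beyond the Critical k-Set for Positive Hypergraphs with Small Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract**—Liu, Latecki and Yan showed that the dense subgraph partition (DSP) of a positive hypergraph solves the densest $k$-subgraph problem (DkS) for the sizes $k$ in a *critical k-set*. At all these sizes the optimum lies on its concave envelope. In this paper, we solve DkS exactly on whole intervals of sizes, including sizes where the optimum is below the envelope. We use the classical refinement of DSP into irreducible dense subgraphs, called *atoms*. Suppose that the $n$-vertex hypergraph has integer weights and that every pair of vertices lies in hyperedges of total weight at most $W$. We solve DkS in time $n^{O(Wb^3)}$, times a polynomial in the input length, whenever the atoms with density within $1/b$ of the density at position $k$ have at most $b$ vertices. If all atoms have at most $b$ vertices, this covers every $k$. Under the Exponential Time Hypothesis, the exponent can be neither $o(b^2)$ for simple graphs nor $o(W)$ for $b=64$. For simple graphs of bounded degree whose DSP subgraphs have $o(\sqrt n)$ vertices, we also show that, for fixed $b$, polynomial time suffices to solve as many sizes as there are vertices in DSP subgraphs of size at most $b$, up to $o(n)$.

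**Index Terms**—Densest $k$-subgraph, dense subgraph partition, supermodular function, exact algorithm, parameterized complexity

## 1 Introduction

The densest $k$-subgraph problem asks for $k$ vertices that induce the largest total weight. It models the search for a cluster of prescribed size, and it is NP-hard [2]. Nevertheless, Liu, Latecki and Yan [1, Theorem 9] proved that one DSP solves it for all sizes in a graph-dependent set $\kappa(\mathbf G)$. Nagano, Kawahara and Aihara [3] had earlier obtained exact solutions at the boundaries between the layers of this partition.

Both results produce sets that maximize "total weight minus $\lambda$ times size" for some $\lambda$. They therefore reach only sizes at which the optimum meets its concave envelope. This leaves the following question:

(**Q**) *If a hypergraph decomposes into small dense subgraphs, can the remaining sizes also be solved exactly?*

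Local repair of a nearby DSP solution does not answer (Q). The small subgraphs can be joined to each other in arbitrary patterns, and removing one of them can make many others worthless. We show that the answer is yes for bounded integer weights, and no for general weights unless P = NP.

### 1.1 Our Contributions

First, we enlarge the critical $k$-set to an increasing sequence

$$\kappa(\mathbf G)\subseteq\kappa_1(\mathbf G)\subseteq\kappa_2(\mathbf G)\subseteq\cdots ,$$

which contains all sizes once $b$ reaches the size of the largest atom. For integer weights and pair weight at most $W$, every $k\in\kappa_b(\mathbf G)$ is solved with exponent $O(Wb^3)$ (Theorem 2). There are arbitrarily large simple graphs with $\kappa(\mathbf G)=\{n\}$ and $\kappa_{64}(\mathbf G)=\{1,\dots,n\}$, in which at least $15/16$ of the sizes are off the envelope. The underlying algorithm applies to any integer-valued supermodular function (Theorem 1).

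Second, for simple graphs of moderate degree, we show that many small subgraphs in a layer compensate for the presence of larger ones, except near the ends of the layer (Theorem 3).

Third, we prove lower bounds (Theorem 4). Under the Exponential Time Hypothesis (ETH), the linear dependence of the exponent on $W$ is optimal. For simple graphs with atoms of size at most $b$ and integer densities, the optimal exponent is $\Theta(b^2)$. For general densities we only locate it between $b^2$ and $b^3$.

## 2 Related Methods

Our method is related to three lines of work.

**Decomposition methods.** The layers of DSP are the level sets of Fujishige's lexicographically optimal base [4]. Their refinement into atoms belongs to the theory of principal partitions [5]. The exact DkS solutions in [1], [3] are unions of atoms, whereas ours may split atoms and ignore their order. DkS is also tractable on graphs of bounded treewidth [13], but small atoms do not bound the treewidth.

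**Constrained submodular minimization.** Fixing a few elements inside and outside a solution is a technique of Goemans and Ramakrishnan [6]. Nägele, Sudakov and Zenklusen [7] used it for congruency constraints with prime power modulus. Mizutani [8] computes the $t$-th smallest value of a submodular function for constant $t$. Lemma 2 below is a simple instance of this technique. These results do not prescribe the exact size.

The closest result that does is due to Oum and Sokołowski [9, Corollary 7.1]. For an integer-valued *symmetric* submodular function vanishing on the empty set, they find a set of prescribed size and constant value in polynomial time. Our functions are not symmetric, and then even value zero is NP-hard (Theorem 4(c)). Lemmas 3 and 4 show that small atoms can take the place of symmetry.

**Knapsack methods.** Exchanging groups of items with equal total size is standard for knapsack with small items [10]. Lemma 4 carries out this exchange under precedence constraints. Our hardness proofs build on the classical encoding of Clique in partially ordered knapsack [11].

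## 3 Basic Definitions

**Positive hypergraph.** Following [1], $\mathbf G=(V,E,w)$ is *positive* if all hyperedges with at least two vertices have positive weight. Throughout, weights are integers and $n=|V|$. A *simple graph* has unit weights and no self-loops.

**Pair weight.** $W\ge1$ is an upper bound on the total weight of the hyperedges containing any given pair of distinct vertices. Simple graphs have $W=1$.

**Total weight.** Let $f(X)$ be the total weight of the hyperedges inside $X$, and let $f(Y\mid S)=f(Y\cup S)-f(S)$. The function $f$ is *supermodular*: $f(Y\mid S)\le f(Y\mid S')$ whenever $S\subseteq S'$ and $Y\cap S'=\emptyset$. We write $D(k)=\max_{|X|=k}f(X)$.

**Layers and pieces.** Let $S$ be the union of the layers found so far. The next *layer* of DSP is the largest $U\subseteq V\setminus S$ maximizing the *density* $f(U\mid S)/|U|$. Its *pieces* are its connected components with respect to the hyperedges inside $S\cup U$. Each piece has the density of its layer.

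**Critical k-set.** $\kappa(\mathbf G)$ consists of the sizes of the sets formed by some initial layers and a nonempty family of pieces of the next layer. Theorem 9 of [1] states that each such set is a densest subgraph of its size. A subset-sum table finds one for every $k\in\kappa(\mathbf G)$ in polynomial time.

**Lattice of minimizers.** We use the following standard facts [5], [14]. Let $c$ be submodular and let $I,O\subseteq V$ be disjoint. The minimizers of $c$ subject to $I\subseteq X\subseteq V\setminus O$ form a family $\mathcal L(I,O)$ closed under union and intersection. Let $L_0$ be its smallest member. There is a partially ordered family of disjoint nonempty *blocks* in $V\setminus L_0$ such that the members of $\mathcal L(I,O)$ are exactly the unions of $L_0$ with a down-set of blocks. This representation is computable in polynomial time from a value oracle.

## 4 Definition of the Atomic Partition

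Apart from the statements about DSP, Sections 4 and 5 use only that $f$ is integer-valued and supermodular, with $f(\emptyset)=0$.

### 4.1 Atoms and the Envelope

**Definition 1.** *Let $S_0=\emptyset$. While $S_{i-1}\ne V$, let $\rho_i$ be the maximum of $f(B\mid S_{i-1})/|B|$ over nonempty $B\subseteq V\setminus S_{i-1}$. Let $B_i$ be an inclusion-minimal maximizer, and put $S_i=S_{i-1}\cup B_i$. We call $B_i$ an **atom** of density $\rho_i$.*

The atoms can be computed in polynomial time by submodular minimization [5]. We have $\rho_i\ge\rho_{i+1}$, since otherwise $B_i\cup B_{i+1}$ would be denser than $B_i$. Put $x(v)=\rho_i$ for $v\in B_i$ and $x(X)=\sum_{v\in X}x(v)$. Let $\Phi(k)$ be the sum of the $k$ largest entries of $x$.

**Proposition 1.** *Every $X\subseteq V$ satisfies $f(X)\le x(X)\le\Phi(|X|)$. If $f(X)=x(X)$, then $X$ is a union of atoms.*

**Proof.** By supermodularity and Definition 1,

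$$f(X)\le\sum_i f(X\cap B_i\mid S_{i-1})\le\sum_i\rho_i|X\cap B_i|=x(X).\tag{1}$$

If $X$ contains a proper nonempty part of an atom, the second inequality is strict by the minimality of that atom. The bound $x(X)\le\Phi(|X|)$ is immediate. □

The function $\Phi$ is concave, equals $D$ at every $|S_i|$, and is linear in between. It is therefore the least concave majorant of $D$, which we call the *envelope*. The sets $S_i$ of any other run of Definition 1 attain the same envelope. By Proposition 1, the atoms and their densities are thus independent of the choices made.

Proposition 1 also shows, by induction over the layers, that a layer is the union of all atoms of one density, and that each piece is a union of atoms. Hence small pieces imply small atoms. The converse fails, as Section 7 shows.

### 4.2 Deficit of a Set

Fix $k\in\{1,\dots,n\}$, and let $j$ be the least index with $|S_j|\ge k$. Write $\lambda=\lambda_k=\rho_j$. Let $\beta$ be the denominator of $\lambda$ in lowest terms, so $\beta\le|B_j|$.

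**Definition 2.** *The **deficit** of $X$ is*

$$\delta(X)=\big(f(S_j)-\lambda|S_j|\big)-\big(f(X)-\lambda|X|\big).$$

*Its **cost** is $c(X)=\beta\,\delta(X)$.*

The cost is integer-valued and submodular. If $|X|=k$, then $\delta(X)=\Phi(k)-f(X)$.

**Lemma 1.** *Let $X\subseteq V$.*

*(a) $\delta(X)\ge\sum_{v\in X\triangle S_j}|x(v)-\lambda|\ge0$. Moreover, at most $c(X)$ atoms of density other than $\lambda$ meet $X\triangle S_j$.*

*(b) For $i\ge j$, the value $c(X\cap S_i)$ is nondecreasing in $i$, and hence at most $c(X)$.*

*(c) For $0\le i\le j$, the value $c(X\cup S_i)$ is nonincreasing in $i$, and hence at most $c(X)$.*

**Proof.** (a) By (1), $\delta(X)\ge\sum_i d_i$, where

$$d_i=\max\{\rho_i-\lambda,0\}\,|B_i|+\lambda|X\cap B_i|-f(X\cap B_i\mid S_{i-1}).$$

Each $d_i$ is a multiple of $1/\beta$, and $d_i\ge|\rho_i-\lambda|\cdot|(X\triangle S_j)\cap B_i|$. Both claims follow.

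(b) For $Y=X\cap B_{i+1}$, we have $f(Y\mid X\cap S_i)\le f(Y\mid S_i)\le\rho_{i+1}|Y|\le\lambda|Y|$.

(c) For $1\le i\le j$ and $Y=B_i\setminus X$, we have

$$f(Y\mid X\cup S_{i-1})\ge f(Y\mid S_i\setminus Y)=\rho_i|B_i|-f(B_i\setminus Y\mid S_{i-1})\ge\rho_i|Y|\ge\lambda|Y|.\qquad\square$$

## 5 Anchored Sweep Algorithm

The algorithm receives $k$ and a rational bound $g\ge0$ on the deficit. Its parameters are

$$\gamma=\lfloor\beta g\rfloor,\qquad s=\max_i\ \min\left\{|B_i|,\ \left\lfloor\frac{g}{|\rho_i-\lambda|}\right\rfloor\right\},\tag{2}$$

where the second term of the minimum is infinite if $\rho_i=\lambda$. Thus a large atom matters only if its density is close to $\lambda$.

Let $Z_1,\dots,Z_N$ be a linear extension of a poset. For $0\le p\le N$ and subsets $P,Q$ of the poset, define the down-set

$$J(p,P,Q)={\downarrow}P\ \cup\ \big(\{Z_1,\dots,Z_p\}\setminus{\uparrow}Q\big).$$

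Here ${\downarrow}P$ is the down-set generated by $P$, and ${\uparrow}Q$ is the up-set generated by $Q$.

**Algorithm 1. Anchored Sweep**

1. **Input:** $f$, $k$ and $g$.
2. Compute the atoms and the parameters (2).
3. For all disjoint $I,O\subseteq V$ with $|I|,|O|\le\gamma$:
   - *anchor():* compute the set $L_0$ and the blocks of $\mathcal L(I,O)$ for the cost $c$, and fix a linear extension of the blocks;
   - *sweep():* for all $p$ and all $P,Q$ with $|P|,|Q|<s+2\gamma$, record the union of $L_0$ with the blocks in $J(p,P,Q)$.
4. **Output:** a heaviest recorded set of size $k$ and deficit at most $g$, or "none" if there is no such set.

### 5.1 *anchor()*: Reaching Sets Below the Envelope

We first show that a set of small cost becomes a minimizer once a few vertices are fixed.

**Lemma 2.** *Every $T\subseteq V$ belongs to $\mathcal L(I,O)$ for some $I,O$ with $|I|,|O|\le c(T)$.*

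**Proof.** Start with $I=O=\emptyset$, and maintain $I\subseteq T\subseteq V\setminus O$. Suppose that $T\notin\mathcal L(I,O)$. Consider all pairs $I'\subseteq T$, $O'\subseteq V\setminus T$ with $|I'|,|O'|\le1$. If each pair had a member $X_{I',O'}\in\mathcal L(I,O)$ containing $I'$ and avoiding $O'$, then

$$T=\bigcup_{I'}\bigcap_{O'}X_{I',O'}$$

would be a member too. So some pair has none. Adding it to $(I,O)$ raises the minimum cost by at least one. The minimum starts at zero and never exceeds $c(T)$, so there are at most $c(T)$ steps. □

Fixing vertices can fuse many atoms into one large block. The next lemma limits this effect. We call a block *spread* if it meets more than one atom.

**Lemma 3.** *Suppose the members of $\mathcal L(I,O)$ have cost $\mu\le\gamma$. Then every antichain of blocks contains at most $2\mu$ spread blocks, and every block that is not spread has at most $s$ vertices.*

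**Proof.** Assign to each spread block $Z$ an index $i$ such that $Z\cap S_i$ and $Z\setminus S_i$ are both nonempty. Let $Z_1,\dots,Z_t$ be pairwise incomparable spread blocks, with indices $i_1\le\dots\le i_t$ that are either all at least $j$ or all less than $j$. For the first claim, it suffices to show $t\le\mu$.

Let $X_0$ be the union of $L_0$ with all blocks strictly below some $Z_l$. Put $X_l=X_0\cup Z_1\cup\dots\cup Z_l$. Every $X_l$ is a member of $\mathcal L(I,O)$, and $Z_l$ is disjoint from $X_{l-1}$. The set $Y_l=X_{l-1}\cup(Z_l\cap S_{i_l})$ contains $I$ and avoids $O$, but it splits a block. Therefore

$$c(Y_l)\ge\mu+1=c(X_{l-1})+1=c(X_l)+1.\tag{3}$$

Suppose that all indices are at least $j$. The sets $X_{l-1}$ and $X_l\cap S_{i_l}$ have union $Y_l$ and intersection $X_{l-1}\cap S_{i_l}$. Submodularity and (3) give

$$c(X_l\cap S_{i_l})\ge c(X_{l-1}\cap S_{i_l})+1.$$

For $l\ge2$, Lemma 1(b) gives $c(X_{l-1}\cap S_{i_l})\ge c(X_{l-1}\cap S_{i_{l-1}})$. Since costs are nonnegative, $t\le c(X_t\cap S_{i_t})\le c(X_t)=\mu$.

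Suppose that all indices are less than $j$. The sets $X_l$ and $X_{l-1}\cup S_{i_l}$ have intersection $Y_l$ and union $X_l\cup S_{i_l}$. Hence

$$c(X_{l-1}\cup S_{i_l})\ge c(X_l\cup S_{i_l})+1.$$

For $l<t$, Lemma 1(c) gives $c(X_l\cup S_{i_l})\ge c(X_l\cup S_{i_{l+1}})$. Thus $t\le c(X_0\cup S_{i_1})\le c(X_0)=\mu$.

For the second claim, let $Z\subseteq B_i$ be a block, and write $Z=X'\setminus X$ for two members $X\subset X'$. Both have deficit at most $g$. If $i\le j$, then $Z\subseteq S_j\setminus X$. Otherwise $Z\subseteq X'\setminus S_j$. In either case, Lemma 1(a) gives $|Z|\cdot|\rho_i-\lambda|\le g$, so $|Z|\le s$. □

### 5.2 *sweep()*: Down-Sets of Prescribed Size

**Lemma 4.** *Let $s\ge1$ and $t\ge0$ be integers. Consider a poset with positive integer sizes and a linear extension $Z_1,\dots,Z_N$. Suppose that every antichain has at most $t$ elements of size greater than $s$. Then the total size of any down-set is also the total size of some $J(p,P,Q)$ with $|P|,|Q|<s+t$.*

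**Proof.** We use a folklore fact: two sequences of $s$ integers from $\{1,\dots,s\}$ have nonempty subsequences with equal sums. To see it, assume that the first total is at most the second. Match each of the $s+1$ prefix sums of the first sequence to the least prefix sum of the second that is at least as large. The differences lie in $\{0,\dots,s-1\}$, so two of them coincide. Subtracting gives the two subsequences.

Among the down-sets of the given total size, choose $J$ minimizing $\sum_{Z_l\in J}l\cdot\operatorname{size}(Z_l)$. Let $p\ge0$ be the least index such that fewer than $s+t$ maximal elements of $J$ have index greater than $p$. Let $P$ consist of these elements. Let $Q$ consist of the minimal elements of the complement of $J$ that have index at most $p$.

An element with index greater than $p$ lies in $J$ exactly when it lies in ${\downarrow}P$. An element with index at most $p$ lies outside $J$ exactly when it lies in ${\uparrow}Q$. Since ${\downarrow}P\subseteq J$, we get $J=J(p,P,Q)$.

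Suppose that $|Q|\ge s+t$. Then $p\ge1$. By the choice of $p$, the element $Z_p$ is maximal in $J$, and $|P\cup\{Z_p\}|=s+t$. In particular, all elements of $Q$ have index less than $p$. The antichains $P\cup\{Z_p\}$ and $Q$ each contain $s$ elements of size at most $s$. So they have nonempty subsets $P'$ and $Q'$, respectively, of equal total size.

The set $(J\setminus P')\cup Q'$ is a down-set. Indeed, the elements of $P'$ are maximal in $J$ and have index at least $p$, while all strict predecessors of elements of $Q'$ lie in $J$ and have index less than $p$. This down-set has the same total size as $J$ and a smaller weighted index sum, a contradiction. □

### 5.3 Correctness and Complexity Analysis

**Theorem 1.** *Let $f$ be an integer-valued supermodular function with $f(\emptyset)=0$, given by a value oracle. If $D(k)\ge\Phi(k)-g$, Algorithm 1 outputs a $k$-set of value $D(k)$. Otherwise it outputs "none". With $\gamma,s$ as in (2), it runs in time $(n+1)^{6\gamma+2s}$ times a polynomial in $n$ and the bit length of the values.*

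**Proof.** If $D(k)<\Phi(k)-g$, no $k$-set has deficit at most $g$. Otherwise, let $T$ be an optimal $k$-set, so that $c(T)\le\gamma$. By Lemma 2, $T\in\mathcal L(I,O)$ for an enumerated pair $(I,O)$. By Lemma 3, every antichain of blocks of this lattice has at most $2\gamma$ blocks with more than $s$ vertices. By Lemma 4, *sweep()* records a member of size $k$. It has the same cost and size as $T$, and hence the same value.

There are at most $(n+1)^{2\gamma}$ pairs $(I,O)$. For each, there are at most $(n+1)^{2(s+2\gamma)}$ triples $(p,P,Q)$. □

The case $g=0$ does not depend on the magnitude of the weights, so by scaling it covers all rational weights. If the atoms of density $\lambda_k$ have at most $b$ vertices, it decides whether $D(k)=\Phi(k)$, and finds a solution if so, in time $(n+1)^{2b}$ times a polynomial.

## 6 Relation to Densest k-Subgraph

To apply Theorem 1 to a hypergraph, we bound the distance from the optimum to the envelope.

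**Lemma 5.** *Let $S,U$ be disjoint vertex sets of a positive hypergraph, with $|U|=a$ and $f(U\mid S)=\lambda a$. For every integer $0\le y\le a$, some $Y\subseteq U$ of size $y$ has $f(Y\mid S)\ge\lambda y-Wa^2/8$.*

**Proof.** Assume $a\ge2$, since the claim is otherwise trivial. Choose $Y$ uniformly among the $y$-subsets of $U$. For distinct $u,v\in U$, the probability that $u\in Y$ and $v\notin Y$ is $\pi=y(a-y)/(a(a-1))$.

Consider the hyperedges $e\subseteq S\cup U$ that meet $U$. Their total weight is $\lambda a$. By the union bound, $e\subseteq S\cup Y$ with probability at least $y/a-(|e\cap U|-1)\pi$. Equality holds when $|e\cap U|=1$, which covers all negative weights. Moreover,

$$\sum_e w(e)(|e\cap U|-1)\le\sum_e w(e)\binom{|e\cap U|}{2}\le W\binom a2.$$

So the expectation of $f(Y\mid S)$ is at least $\lambda y-Wy(a-y)/2\ge\lambda y-Wa^2/8$. □

**Definition 3.** *For an integer $b\ge1$, the **extended critical k-set** $\kappa_b(\mathbf G)$ consists of $\kappa(\mathbf G)$ and all $k$ such that every atom $B_i$ with $|\rho_i-\lambda_k|<1/b$ has at most $b$ vertices.*

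This set grows with $b$ and is computable in polynomial time. The added condition depends only on $\lambda_k$, so it admits all sizes of a layer at once. The following is our main result.

**Theorem 2.** *Let $\mathbf G$ be a positive hypergraph with integer weights and pair weight at most $W$. For every $k\in\kappa_b(\mathbf G)$, a densest $k$-subgraph can be computed in time*

$$(n+1)^{Wb^3+2b}$$

*times a polynomial in the input length. If all atoms have at most $b$ vertices, this applies to every $k\in\{1,\dots,n\}$, and the exponent can be replaced by $\beta Wb^2+2b$, where $\beta$ is the denominator of $\lambda_k$.*

**Proof.** For $k\in\kappa(\mathbf G)$, use [1, Theorem 9]. Otherwise $\beta\le|B_j|\le b$. Put $g=Wb^2/8$. Lemma 5 with $S=S_{j-1}$ and $U=B_j$ gives $D(k)\ge\Phi(k)-g$, so Theorem 1 applies.

We have $\gamma\le\beta Wb^2/8\le Wb^3/8$. Every atom with more than $b$ vertices satisfies $|\rho_i-\lambda|\ge1/b$, so $s\le\max\{b,Wb^3/8\}$. Thus $6\gamma+2s\le Wb^3+2b$. If all atoms have at most $b$ vertices, then $s\le b$, which gives the second exponent. □

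A single large atom removes its layer from the condition in Definition 3. For simple graphs, a supply of small pieces can make up for this. The exponent in the next theorem depends on neither $L$ nor $\Delta$.

**Theorem 3.** *Let $\mathbf G$ be a simple graph of maximum degree $\Delta\ge1$, let $b,L\ge1$ be integers, and put $R=4\Delta b^4L^2$. Let $U$ be a layer of density $\lambda$, and let $S$ be the union of the earlier layers. Suppose that $U$ has at least $R$ pieces with at most $b$ vertices, and that all pieces with density within $1/b$ of $\lambda$ have at most $L$ vertices. Then DkS can be solved in time $n^{O(b^3)}$ for all $k$ with*

$$|S|+R\le k\le|S|+|U|-R.$$

**Proof.** Some $M\le b$ is the size of at least $R/b$ pieces of $U$. We call these pieces *pads*. Note that $\beta\le M$. We repeatedly use that among any $M$ integers, some nonempty subfamily has sum divisible by $M$.

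First, we compute a set $X$ of least deficit subject to $|X|\equiv k\pmod M$. Lemma 5, applied to $S$ and a pad, gives $\delta(X)\le b^2/8$ and hence $c(X)\le b^3/8$. By Lemma 2, such a set lies in one of $n^{O(b^3)}$ lattices $\mathcal L(I,O)$. In that lattice, a minimal down-set giving the right residue has fewer than $M$ maximal blocks, since otherwise some of them could be removed. Enumerating these blocks finds $X$. It now suffices to change its size to $k$ without raising its deficit.

Second, we bound the set $F=(X\triangle S)\setminus U$. By Lemma 1(a), $F$ meets at most $b^3/8$ atoms, and at most $b^3/8$ of its vertices satisfy $|x(v)-\lambda|\ge1/b$. Hence $|F|\le b^3L/4$. Call a piece of $U$ *free* if it has no neighbor in $F$. At most $\Delta b^3L/4$ pieces of $U$ are not free. Together with $F$, they contain at most $K=\Delta b^3L^2/2$ vertices. Note that $R\ge K+3bL$.

The neighbors of a free piece $C$ in $X\setminus C$ are exactly its neighbors in $S$. So $C$ contributes $\lambda|X\cap C|-f(X\cap C\mid S)\ge0$ to the deficit, independently of the other pieces. This contribution is zero when $X\cap C$ is $\emptyset$ or $C$. Emptying or filling free pieces therefore never raises the deficit.

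Third, we adjust the size. While $X$ meets at least $M$ free pieces, empty a nonempty subfamily whose intersections with $X$ have total size divisible by $M$. Afterwards, $|X|\le|S|+K+bL\le k$. Reserve $L$ free pads disjoint from $X$. They exist because $R/b\ge\Delta b^3L/4+b+L$.

While $k-|X|>ML$, take $M$ unreserved free pieces disjoint from $X$, and add a nonempty subfamily of total size divisible by $M$. This adds at most $ML$ vertices. The $M$ pieces exist: otherwise the partly filled, reserved and remaining free pieces would each account for at most $bL$ vertices, giving $|X|\ge|S|+|U|-K-3bL\ge k$.

At the end, $k-|X|$ is a multiple of $M$ between $0$ and $ML$. The reserved pads supply the difference. □

**Corollary 1.** *Let $\mathbf G$ be a simple graph of maximum degree $\Delta\ge1$ whose pieces have at most $L$ vertices. Let $N_b$ be the number of vertices in pieces of size at most $b$. Then DkS can be solved in time $n^{O(b^3)}$ for at least $N_b-16\Delta^2b^7L^2$ values of $k$.*

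**Proof.** A layer with a piece of size at most $b$ has a density in $[0,\Delta/2]$ with denominator at most $b$. There are at most $2\Delta b^2$ such layers. If one has fewer than $R$ small pieces, it contributes less than $bR$ to $N_b$. Otherwise Theorem 3 solves all but at most $2R$ of its sizes. The total loss is at most $2\Delta b^2\cdot2bR$. □

## 7 Strengths and Limitations

The exponent in Theorem 2 grows with both $b$ and $W$. We now show that some such growth is unavoidable. We use the theorem of Chen, Huang, Kanj and Xia [12]: under ETH, no algorithm decides whether an $N$-vertex graph has an $h$-clique in time $\varphi(h)N^{o(h)}$, for any computable $\varphi$.

**Theorem 4.**

*(a) Under ETH, DkS has no $\varphi(b)\,n^{o(b^2)}$-time algorithm on simple graphs whose atoms have at most $b$ vertices and integer density.*

*(b) On graphs with edge weights in $\{1,\dots,W\}$ and atoms of at most $64$ vertices, DkS is NP-hard when $W$ is part of the input. Under ETH, it has no $\varphi(W)\,n^{o(W)}$-time algorithm.*

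*(c) For simple graphs with unrestricted atoms, deciding whether $D(k)=\Phi(k)$ is NP-hard.*

**Proof.** Let $(H,h)$ be an instance of Clique. We may assume that $H$ has at least $h$ vertices and $\binom h2$ edges. Choose positive integers $r,W$ with $h\le Wr^2/4$, and put $a=16r$. We build a weighted digraph and let $\mathbf G$ be its underlying graph.

*Cells and links.* A *cell of length $\ell\ge3$* has $\ell$ cyclically ordered parts of $a$ vertices each. There is an arc of weight $W$ from every vertex to every vertex of the next part. Cells are joined in two ways.

- A *hard link* from $C$ to $C'$ deletes the $r^2$ arcs from $r$ vertices of the first part of $C$ to $r$ vertices of its second part. It inserts all arcs from the same $r$ tails to $r$ vertices of $C'$, with weight $W$. Two hard links leaving one cell use disjoint vertices of that cell.
- A *soft link* from $C$ to $C'$ lowers the weight of one arc of $C$ by one, deleting it if the weight becomes zero. It inserts an arc of weight one from its tail to a vertex of $C'$.

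Take one *root* cell of length 4. All other cells have length 3. For each vertex $v$ of $H$, take a *gate* $Q_v$ with a hard link to the root, and a *vertex cell* $C_v$ with a soft link to $Q_v$. For each edge $uv$, take an *edge cell* with hard links to $C_u$ and $C_v$. Put

$$k=3a\left(h+\binom h2\right).$$

*Atoms.* Every vertex has outgoing weight $Wa$. So $Wa|X|-f(X)$ is the weight of the arcs leaving $X$. It follows that all atoms have density $Wa$, and that this outgoing weight is $\delta(X)$. List the cells in the order root, gates, vertex cells, edge cells. Every prefix of the list has deficit zero. By Proposition 1, each atom lies in a cell, and thus has at most $64r$ vertices.

*Splitting a cell.* For a cell $C$, let $m_C=\min\{|C\cap X|,|C\setminus X|\}\le2a$. Suppose that $X$ has $y_i$ vertices in part $i$. Before links are made, $\sum_i y_i(a-y_{i+1})$ arcs of $C$ leave $X$.

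If all $y_i\le a/2$, or all $y_i\ge a/2$, this number is at least $am_C/2$. Otherwise $y_i\ge a/2\ge y_{i+1}$ for some $i$, and the number is at least $a^2/4\ge am_C/8$. In both cases it is at least $2rm_C$. The links remove weight at most $Wr$ at each vertex, and each of these arcs has an end on the smaller side. Hence

$$\text{the arcs inside } C \text{ contribute at least } Wr\,m_C \text{ to } \delta(X).\tag{4}$$

*The reduction.* We claim that $H$ has an $h$-clique if and only if some $k$-set has deficit at most $h$. Given a clique, take its vertex cells and edge cells. Only $h$ soft links leave this set.

Conversely, let $|X|=k$ and $\delta(X)\le h$. By (4), $\sum_C m_C\le r/4$. Call a cell *taken* if more than half of it lies in $X$. The total size of the taken cells is a multiple of $a$ within $r/4$ of $k$, so it equals $k$. Since $3a$ divides $k$, the root is not taken, and exactly $h+\binom h2$ other cells are taken.

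A hard link from a taken cell to a cell that is not taken would contribute at least $W(3r/4)^2>h$. So no gate is taken, and both vertex cells of each taken edge cell are taken. For each taken $C_v$, either its soft link leaves $X$, or $X$ splits $C_v$ or $Q_v$. Each case contributes at least one to $\delta(X)$, and different $v$ use different arcs. So at most $h$ vertex cells are taken. To reach $h+\binom h2$ taken cells, they must form an $h$-clique. This proves the claim.

The graph has $O(r|V(H)|^2)$ vertices. Taking $W=1$ and $r=\lceil2\sqrt h\rceil$ gives a simple graph with $b^2=O(h)$, which proves (a). Taking $r=1$ and $W=4h$ proves (b).

For (c), let $r=W=1$, and omit the root, the gates and the soft links. Give the vertex cells length $\ell=3|E(H)|+3$. All cells are strongly connected, so the sets of deficit zero are the unions of cells closed under links. Such a set has size $a\big(\ell h+3\binom h2\big)$ exactly when it has $h$ vertex cells and $\binom h2$ edge cells, that is, when it describes an $h$-clique. □

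For $W=\beta=1$, Theorem 2 has exponent $O(b^2)$, which matches (a). For $b=64$, it has exponent $O(W)$, which matches (b). Part (c) shows that a small deficit alone does not suffice in Theorem 1.

The first construction, with $r=W=1$ and any $H$, also shows the gain over [1], [3]. It is a connected simple graph with one layer, so $\kappa(\mathbf G)=\{n\}$. By (4), only multiples of 16 can lie on the envelope. It contains $H$ as a minor, so its treewidth is unbounded. Yet $\kappa_{64}(\mathbf G)=\{1,\dots,n\}$.

The main limitation of our results is the size of the exponents. They establish polynomial-time solvability, and we make no claim of practical efficiency.

## 8 Conclusion

For positive hypergraphs with integer weights and bounded pair weight, the exactness theorem for DSP extends from the critical $k$-set to every size whose nearby atoms have bounded size. The proof rests on two facts: the large blocks created by fixing vertices form only small antichains, and a down-set of prescribed size in such a poset can be chosen to have a short description. It remains open whether the exponent $O(b^3)$ for simple graphs can be lowered to $O(b^2)$ for all densities.
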